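# AN ELEMENTARY PROOF OF THE ORACLE INEQUALITIES FOR CONDITIONAL DENSITY ESTIMATION WITH AND WITHOUT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel, Comte and Lacour (2007) estimate a bounded conditional density on a compact set by penalized least squares over nested tensor-product models, the design density being bounded above and below. We give an elementary proof of their two oracle inequalities, with the same estimator, penalties and leading constant. The proof conditions on the design and uses the Efron–Stein inequality once. It needs no exponential inequality and no exceptional event. With censoring, as in the original, the models are isotropic of dimension at most $\sqrt n$, and the censoring survival function is bounded below. The remainder constant depends on that lower bound, and we show that it must.

**AMS subject classification.** 62N02, 62G07.

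**Keywords.** Conditional density. Censored data. Efron–Stein inequality. Leverage. Model selection.

## 1. INTRODUCTION

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair with a density, and let $\pi(x,\cdot)$ be the density of $Y_1$ given $X_1=x$. Brunel, Comte and Lacour (2007), hereafter BCL, estimate $\pi$ by minimizing a least-squares contrast on each space of a collection, and then choose a space by penalization. Their main result says that the risk is, up to a constant, the best trade-off between squared bias and penalty in the collection. It covers both observed and right-censored responses. We refer throughout to the HAL version of their paper.

Their proof has three substantial inputs. The inequality of Talagrand (1996) controls the noise. Bernstein's inequality and a lemma of Baraud et al. (2001) give an event on which the empirical and integrated norms are comparable. A uniform bound for the Kaplan–Meier estimator, derived from Bitouzé et al. (1999), gives a second event, on which the estimated censoring weights are bounded. The complement of each event is then treated separately.

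The method was extended to irregular partitions and dependent data by Akakpo and Lacour (2011), and to non-compact supports by Comte and Lacour (2021). The comparison of norms can now be obtained from the matrix Chernoff inequality, as in Cohen et al. (2013), but this keeps the exceptional event. Such events are also used in the related studies of Comte et al. (2011) and Comte and Marie (2024). The finite-sample bounds of Goldberg (2019) for censoring-weighted averages again rest on Bitouzé et al. (1999). We know of no earlier proof of BCL's result without exponential inequalities.

We condition on the design and work in the empirical norm from start to finish. Three short computations then replace the three inputs.

- We do not prove that the empirical Gram matrix is well conditioned. We only bound the expected *number* of its small eigenvalues, which is a variance computation.
- By nesting, it is enough to control the noise on a geometric grid of models. A fourth moment suffices for this, and the Efron–Stein inequality provides it.
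- Given the responses, each Kaplan–Meier weight is a product of ratios of binomial counts. The expected squared errors of all the weights are bounded by a telescoping sum.

The Efron–Stein inequality is the only result we quote.

Several ideas are borrowed. The opening contrast inequality is standard (Barron et al. (1999)). Its splitting into a centered term and a censoring remainder, and the Cauchy–Schwarz and second-moment bounds for that remainder, follow BCL. Model selection at a fixed design under moment bounds goes back to Baraud (2000). Lemma 1 below is a low-order instance of the method of Boucheron et al. (2005). For the role of leverages in random-design least squares, see Mourtada (2022). The binomial and martingale structure of product-limit estimators is classical (Kaplan and Meier (1958), Gill (1980)).

Sections 2 and 3 recall the assumptions and the estimator. Section 4 states the theorems, Section 5 gives two examples about the censored case, and Section 6 contains the proofs.

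## 2. MODEL AND ASSUMPTIONS

**2.1. Model.** The target is $\pi_A=\pi\mathbf 1_A$, where $A=A_1\times A_2$ is compact. In the uncensored case the pairs $(X_i,Y_i)$ are observed. In the censored case the $Y_i$ are positive, and we observe
$$X_i,\qquad Z_i=Y_i\wedge C_i,\qquad \delta_i=\mathbf 1_{\{Y_i\le C_i\}}.$$
Here the $C_i$ are positive, i.i.d., independent of the pairs, and have survival function $\bar G(y)=\mathbb P(C_1>y)$. Their law may have atoms.

**2.2. Assumptions on the variables.** Write $f_X$ for the density of $X_1$. The third assumption concerns the censored case only.

- **[A1]** $\|\pi\|_\infty:=\sup_A\pi<\infty$.
- **[A2]** $0<f_0\le f_X\le\|f_X\|_\infty<\infty$ on $A_1$.
- **[A3]** $\bar G\ge c_G>0$ on $A_2$.

**2.3. Assumptions on the models.** The models are distinct spaces $S_m=F_{m_1}\otimes H_{m_2}$, $m=(m_1,m_2)\in\mathcal M_n$. The factors consist of functions supported in $A_1$ and $A_2$ respectively, and have dimensions $D_{m_1},D_{m_2}\ge1$. Put $D_m=D_{m_1}D_{m_2}$.

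- **[M1]** $(\max_m D_{m_1})(\max_m D_{m_2})\le n$.
- **[M2]** $\sup u^2\le\phi_1D_{m_1}\int u^2$ for $u\in F_{m_1}$, and $\sup v^2\le\phi_2D_{m_2}\int v^2$ for $v\in H_{m_2}$.
- **[M3]** The spaces $F_{m_1}$ are totally ordered by inclusion, and so are the spaces $H_{m_2}$.
- **[M4]** $D_{m_1}=D_{m_2}\le n^{1/4}$ for all $m$.

Conditions [M1] and [M4] are slightly weaker than in BCL, where the first reads $D_{m_1}\le\sqrt n/\log n$, $D_{m_2}\le\sqrt n$, and the second includes $H_{m_2}=F_{m_1}$.

Set $L=\phi_1/f_0$. If $(v_j)$ is an orthonormal basis of $F_{m_1}$ in $L^2(f_X\,dx)$ and $(\psi_k)$ is one of $H_{m_2}$ in $L^2(dy)$, then
$$\sum_jv_j^2(x)\le LD_{m_1},\qquad \sum_k\psi_k^2(y)\le\phi_2D_{m_2}.\tag{1}$$
To see this, apply [M2] to $\sum_jv_j(x)v_j$ and to $\sum_k\psi_k(y)\psi_k$, and use [A2].

## 3. ESTIMATION PROCEDURE

**3.1. Definition of the contrast.** In the censored case, let $w_i=\delta_i/\bar G(Z_i)$, with $0/0=0$, and $\hat w_i=\delta_i/\hat{\bar G}(Z_i)$, where
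$$\hat{\bar G}(y)=\prod_{Z_{(i)}\le y}\Big(\frac{n-i+1}{n-i+2}\Big)^{1-\delta_{(i)}}\tag{2}$$
is the Kaplan–Meier estimator in the form of Lo et al. (1989). In the uncensored case, set $Z_i=Y_i$ and $w_i=\hat w_i=c_G=1$. Since $Y_i$ has a density, in both cases
$$0\le w_i\le1/c_G\quad\text{and}\quad\mathbb E(w_i\mid X_i,Y_i)=1\qquad\text{a.s. on }\{Y_i\in A_2\}.\tag{3}$$

The empirical norm and the contrast are
$$\|t\|_n^2=\frac1n\sum_{i=1}^n\int t^2(X_i,y)\,dy,\qquad\gamma_n(t)=\|t\|_n^2-\frac2n\sum_{i=1}^n\hat w_i\,t(X_i,Z_i).$$
Censored observations have weight zero, so $Z_i$ may be replaced by $Y_i$ in the last sum. The estimator is $\tilde\pi=\hat\pi_{\hat m}$, where
$$\hat\pi_m\in\arg\min_{t\in S_m}\gamma_n(t),\qquad\hat m\in\arg\min_{m\in\mathcal M_n}\{\gamma_n(\hat\pi_m)+\operatorname{pen}(m)\}.$$

**3.2. Empirical coordinates.** Run the Gram–Schmidt procedure along the chain of the $F_{m_1}$, for the product $n^{-1}\sum_iu(X_i)u'(X_i)$, discarding vectors of norm zero. This gives functions $u_1,u_2,\dots$ that depend only on the design. The first $\hat D_{m_1}\le D_{m_1}$ of them span $F_{m_1}$, up to functions vanishing at every $X_i$. In the same way, choose $\psi_1,\psi_2,\dots$ orthonormal in $L^2(dy)$ so that the first $D_{m_2}$ span $H_{m_2}$.

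The products $u_j\otimes\psi_k$ are orthonormal for $\|\cdot\|_n$. On the lines $\{X_i\}\times\mathbb R$, the space $S_m$ is spanned by those with $(j,k)$ in the rectangle
$$I_m=\{1,\dots,\hat D_{m_1}\}\times\{1,\dots,D_{m_2}\}.$$
In these coordinates $\gamma_n$ is a squared Euclidean norm minus a linear form. Hence $\hat\pi_m$ exists, and its values on those lines are unique, even when the Gram matrix is singular.

## 4. MAIN RESULTS

Let $d(\pi_A,S_m)$ be the distance from $\pi_A$ to $S_m$ in $L^2(dx\,dy)$. Fix any $K_0\ge54$; the value obtained in BCL's proof is $54$.

**4.1. Uncensored case.**

**Theorem 1.** *In the uncensored case, assume [A1]–[A2] and [M1]–[M3], and take $\operatorname{pen}(m)=K_0\|\pi\|_\infty D_m/n$. Then*
$$\mathbb E\|\tilde\pi-\pi_A\|_n^2\le\inf_{m\in\mathcal M_n}\big\{5\|f_X\|_\infty\,d^2(\pi_A,S_m)+6\operatorname{pen}(m)\big\}+\frac{C'}n,\tag{4}$$
*where $C'$ depends only on $\phi_1,\phi_2,\|\pi\|_\infty$ and $f_0$.*

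In particular, (4) gives BCL's leading constant $C=\max(5\|f_X\|_\infty,6)$.

**4.2. Censored case.**

**Theorem 2.** *In the censored case, assume [A1]–[A3] and [M2]–[M4], and take*
$$\operatorname{pen}(m)=K_0\,\frac{\phi_1\phi_2}{f_0}\,\mathbb E\Big(\frac{\delta_1}{\bar G^2(Z_1)}\Big)\frac{D_m}n.$$
*Then (4) holds, with $C'$ depending only on $\phi_1,\phi_2,\|\pi\|_\infty,f_0$ and $c_G$.*

If the expectation in the penalty is infinite there is nothing to prove, so we take it to be finite. BCL's statement does not list $c_G$ among the arguments of $C'$, although the constant in their proof depends on it. Example 2 shows that it has to be listed.

## 5. EXAMPLES

Neither example is used in Section 6.

**Example 1: $\hat{\bar G}$ need not be uniformly consistent on $A_2$.** Let $X_1,Y_1,C_1$ be independent and uniform on $[0,2]$, $[0,1]$ and $[0,3]$ respectively, and let $A=[0,2]^2$. Then [A1]–[A3] hold. On $[1,2]$, however, $\hat{\bar G}$ is constant while $\bar G$ decreases by $1/3$. So the uniform bound in BCL's Lemma 1 needs a further condition, such as $\mathbb P(Y_1>\max A_2)>0$. Our Proposition 3 evaluates $\hat{\bar G}$ only at uncensored observations, and needs no such condition.

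**Example 2: $C'$ must depend on $c_G$.** Let $n=\ell^4$, where $\ell\to\infty$ along powers of two, and put $c=\ell^{-2}$. Take $(X_1,Y_1)$ uniform on $[0,1]\times[0,2]$. Let $C_1=1+c$ with probability $c$, and $C_1=1-c$ otherwise. On $A=[0,1]^2$ use the square dyadic histograms, up to the model $m^*$ with $\ell\times\ell$ cells.

Here $c_G=c$, while $\phi_1,\phi_2,f_0,\|f_X\|_\infty,\|\pi\|_\infty$ are fixed and $\mathbb Ew_1^2\le3/2$. Every model contains $\pi_A$, so a constant $C'$ free of $c_G$ would give a risk $O(1/n)$. On the other hand, $\gamma_n(\hat\pi_m)=\gamma_n(\pi_A)-\|\hat\pi_m-\pi_A\|_n^2$ for all $m$, whence
$$\|\tilde\pi-\pi_A\|_n^2\ge\|\hat\pi_{m^*}-\pi_A\|_n^2-\tfrac32K_0\ell^{-2}.$$

The number $J$ of uncensored responses in $(1-c,1]$ is binomial with parameters $n$ and $1/(2n)$. By (2), each of them has weight
$$\frac{1+\#\{i:Y_i>1-c\}}{1+\#\{i:Y_i>1-c,\ C_i=1+c\}}=\ell^2(1+o_P(1)).$$
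Responses below $1-c$ have weight one. By Chebyshev's inequality and a union bound, uniformly over the $\ell$ columns, each column contains $\ell^3(1+o_P(1))$ design points, and its top cell contains $\frac12\ell^2(1+o_P(1))$ observations with response below $1-c$.

The value of $\hat\pi_{m^*}$ on a cell is $\ell$ times the total weight in the cell, divided by the column count. On a top cell containing $j$ of the $J$ heavy observations, it is therefore $(\frac12+j)(1+o_P(1))$. It follows that $\ell^2\|\hat\pi_{m^*}-\pi_A\|_n^2\ge J(1-o_P(1))$. As $J$ converges in law to a Poisson variable of mean $1/2$, it exceeds $\frac32K_0+1$ with a positive limiting probability. Hence $\liminf\sqrt n\,\mathbb E\|\tilde\pi-\pi_A\|_n^2>0$, for every fixed $K_0$.

## 6. PROOFS

We write $\mathbb E_X$ for expectation given $X_1,\dots,X_n$. The Euclidean, operator and Frobenius norms are denoted by $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

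### 6.1. Proof of Theorems 1 and 2

We have $\gamma_n(t)=\|t-\pi_A\|_n^2-\|\pi_A\|_n^2-2\nu_n(t)-2R_n(t)$ for $t$ supported in $A$, where
$$\nu_n(t)=\frac1n\sum_i\Big\{w_it(X_i,Y_i)-\int t(X_i,y)\pi(X_i,y)\,dy\Big\},\qquad R_n(t)=\frac1n\sum_i(\hat w_i-w_i)t(X_i,Y_i).$$

For a model $m$, consider the vectors $e_i=(u_j(X_i)\psi_k(Y_i))_{(j,k)\in I_m}$, and set
$$\chi_m^2=n\sum_{(j,k)\in I_m}\nu_n^2(u_j\otimes\psi_k),\qquad\tau_m=\frac1n\sum_i\mathbb E_X\big(w_i^2|e_i|^2\big),\qquad\Lambda_m=\Big\|\frac1n\sum_ie_ie_i^\top\Big\|_{op}.$$
Note that $\chi_m$ increases with $S_m$.

The *leverages* $h_i=n^{-1}\sum_{j\le\hat D_{m_1}}u_j^2(X_i)$ are the diagonal entries of the orthogonal projector of $\mathbb R^n$ onto $\{(u(X_i))_i:u\in F_{m_1}\}$. Together with (1), this gives
$$0\le h_i\le1,\qquad\sum_ih_i\le D_{m_1},\qquad|e_i|^2\le nh_i\,\phi_2D_{m_2}\mathbf 1_{A_2}(Y_i).\tag{5}$$
Also, by [A1], for $t$ supported in $A$ and depending only on the design,
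$$\frac1n\sum_i\mathbb E_X\,t^2(X_i,Y_i)\le\|\pi\|_\infty\|t\|_n^2.\tag{6}$$

We use three propositions, proved below. The first two hold under the assumptions of either theorem, for every product $F_{m_1}\otimes H_{m_2}$ of spaces from the two chains, whether or not it belongs to the collection.

**Proposition 1.** *Let $N_m=\sum_i(h_i-2LD_{m_1}/n)_+$ and $\kappa=2\|\pi\|_\infty^2+12L\phi_2^2$. Then*
$$\mathbb EN_m\le4LD_{m_1}^2/n,\qquad\mathbb E\Lambda_m^2\le\kappa(1+D_m^2/n).$$

**Proposition 2.** *Let $\kappa'=2^{10}\kappa/c_G^4$. For all $b>0$,*
$$\mathbb E(\chi_m^2-4\tau_m-b)_+\le\kappa'(1+D_m^2/n)/b.$$

**Proposition 3.** *Under [A3], the sum $\Delta=\sum_i(\hat w_i-w_i)^2\mathbf 1_{A_2}(Y_i)$ satisfies*
$$\mathbb E\big(\Delta\mid(X_i,Y_i)_{i\le n}\big)\le4/c_G^2\quad\text{a.s.}$$

**The contrast inequality.** Fix $m$. Let $\pi_m$ be the projection of $\pi_A$ on $S_m$ in $L^2(dx\,dy)$, and let $t=\tilde\pi-\pi_m$. By the definition of $\tilde\pi$,
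$$\|\tilde\pi-\pi_A\|_n^2\le\|\pi_m-\pi_A\|_n^2+\operatorname{pen}(m)-\operatorname{pen}(\hat m)+2\nu_n(t)+2R_n(t).$$
The coordinates of $t$ are carried by $I_m\cup I_{\hat m}$. The Cauchy–Schwarz inequality gives
$$n\nu_n^2(t)\le(\chi_m^2+\chi_{\hat m}^2)\|t\|_n^2,\qquad nR_n^2(t)\le Q\|t\|_n^2.$$
Here $Q=0$ without censoring. With censoring, $Q=\Delta\Lambda_{m^*}$, where $m^*$ is the largest model; it exists because [M3] and [M4] make the collection a chain. Consequently
$$2\nu_n(t)+2R_n(t)\le\Big(\frac14+\frac1{12}\Big)\|t\|_n^2+\frac{4\chi_m^2+4\chi_{\hat m}^2+12Q}n.$$
Put $T=\max_{m'\in\mathcal M_n}(4\chi_{m'}^2-n\operatorname{pen}(m'))_+$. Using $\|t\|_n^2\le2\|\tilde\pi-\pi_A\|_n^2+2\|\pi_m-\pi_A\|_n^2$ and rearranging, we obtain
$$\|\tilde\pi-\pi_A\|_n^2\le5\|\pi_m-\pi_A\|_n^2+6\operatorname{pen}(m)+\frac{6T+36Q}n.$$

By [A2], $\mathbb E\|\pi_m-\pi_A\|_n^2\le\|f_X\|_\infty d^2(\pi_A,S_m)$. In the censored case, $\Lambda_{m^*}$ is a function of the pairs $(X_i,Y_i)$ and $D_{m^*}^2\le n$, so Propositions 1 and 3 give $\mathbb EQ\le4\sqrt{2\kappa}/c_G^2$. It only remains to bound $\mathbb ET$. Set $q=3/2$.

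**End of the proof of Theorem 1.** Let $\sigma^2=\|\pi\|_\infty$. If $\sigma=0$, then $T=0$ a.s., so suppose $\sigma>0$. By (6), $\tau_m\le\sigma^2D_m$.

In each of the two chains, and for each $j\ge0$, keep the largest space with dimension in $[q^j,q^{j+1})$, if there is one. In one chain, the reciprocals of the kept dimensions sum to at most $3$, and the kept dimensions sum to at most $4$ times the largest. Let $\mathcal N$ index the products of kept spaces.

Each $S_m$ lies in some $S_\mu$, $\mu\in\mathcal N$, with $D_\mu\le q^2D_m$. Since $20q^2\le K_0$, we have
$$4\chi_m^2-n\operatorname{pen}(m)\le4(\chi_\mu^2-4\tau_\mu-\sigma^2D_\mu).$$
Proposition 2 with $b=\sigma^2D_\mu$ and [M1] yield
$$\mathbb ET\le\frac{4\kappa'}{\sigma^2}\sum_{\mu\in\mathcal N}\Big(\frac1{D_\mu}+\frac{D_\mu}n\Big)\le\frac{4\kappa'}{\sigma^2}(9+16).\qquad\square$$

**End of the proof of Theorem 2.** Now let $\sigma^2=L\phi_2\mathbb Ew_1^2$, so that $n\operatorname{pen}(m)=K_0\sigma^2D_m$. The variables $a_i=\mathbb E(w_i^2\mathbf 1_{A_2}(Y_i)\mid X_i)$ are i.i.d., have mean at most $\mathbb Ew_1^2$, and lie in $[0,1/c_G]$ by (3). Let $\bar a$ be their average. By (5) and $D_m\le\sqrt n$,
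$$\tau_m\le\phi_2D_{m_2}\sum_ih_ia_i\le2L\phi_2D_m\bar a+\frac{\phi_2}{c_G}D_{m_2}N_m\le2\sigma^2D_m+U,$$
where
$$U=2L\phi_2\sqrt n\,|\bar a-\mathbb E\bar a|+\frac{\phi_2}{c_G}\sum_{m\in\mathcal M_n}D_{m_2}N_m.$$
The last sum has at most $n^{1/4}$ terms, each of mean at most $4Ln^{-1/4}$ by Proposition 1. As $\operatorname{Var}(\bar a)\le1/(nc_G^2)$, we get $\mathbb EU\le6L\phi_2/c_G$.

Put $b_m=1+\sigma^2D_m$. For each $j\ge0$, keep the largest model with $b_m\in[q^j,q^{j+1})$, if there is one, and let $\mathcal N$ index the kept models. Each $S_m$ lies in some $S_\mu$, $\mu\in\mathcal N$, with $b_\mu\le qb_m$. Then
$$4(4\tau_\mu+b_\mu)\le36b_\mu+16U\le54+n\operatorname{pen}(m)+16U.$$
Thus $T\le54+16U+4\sum_{\mu\in\mathcal N}(\chi_\mu^2-4\tau_\mu-b_\mu)_+$. Since $D_\mu^2\le n$ and $\sum_{\mu\in\mathcal N}1/b_\mu\le3$, Proposition 2 gives
$$\mathbb ET\le54+96L\phi_2/c_G+24\kappa'.\qquad\square$$

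### 6.2. Proof of Proposition 1

Write $D=D_{m_1}$. Let $v=(v_1,\dots,v_D)^\top$ be a fixed orthonormal basis of $F_{m_1}$ in $L^2(f_X\,dx)$, and let $\Gamma=n^{-1}\sum_iv(X_i)v(X_i)^\top$. Then $\mathbb E\Gamma=\mathrm{Id}$ and $\mathbb E|v(X_1)|^2=D$. By independence and (1),
$$\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le\mathbb E|v(X_1)|^4/n\le LD^2/n.$$

Rotate the basis so that $\Gamma$ becomes diagonal, with entries $\theta_j$. This does not change $|v|$, and
$$h_i=\sum_{j:\,\theta_j>0}\frac{v_j^2(X_i)}{n\theta_j}.$$
The terms with $\theta_j\ge1/2$ contribute at most $2LD/n$ in total. Each remaining term sums to $1$ over $i$. Therefore
$$N_m\le\#\{j:\theta_j<1/2\}\le4\|\Gamma-\mathrm{Id}\|_F^2,$$
which proves the first bound. With (5), it also gives
$$\mathbb E\sum_ih_i^2\le2LD^2/n+\mathbb EN_m\le6LD^2/n.$$

Next let $M=n^{-1}\sum_ie_ie_i^\top$. By (6), $\|\mathbb E_XM\|_{op}\le\|\pi\|_\infty$. The $e_i$ are independent given the design, so (5) yields
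$$\mathbb E_X\|M-\mathbb E_XM\|_F^2\le\frac1{n^2}\sum_i\mathbb E_X|e_i|^4\le\phi_2^2D_{m_2}^2\sum_ih_i^2.$$
Hence $\mathbb E\Lambda_m^2\le2\|\pi\|_\infty^2+12L\phi_2^2D_m^2/n$. $\square$

### 6.3. Proof of Proposition 2

We use the Efron–Stein inequality in the following form (Boucheron et al. (2013), Theorem 3.1). Let $V$ be a square-integrable function of independent variables $\xi_1,\dots,\xi_n$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $V^{(i)}$ be obtained from $V$ by replacing $\xi_i$ with $\xi_i'$. Then
$$\operatorname{Var}V\le\sum_i\mathbb E(V-V^{(i)})_+^2.$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent bounded random vectors in a Euclidean space. Put*
$$\chi=\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|,\qquad\tau=\sum_i\mathbb E|\xi_i|^2,\qquad\lambda=\Big\|\sum_i\xi_i\xi_i^\top\Big\|_{op}.$$
*Then $\mathbb E(\chi^2-4\tau-b)_+\le2^{10}\,\mathbb E\lambda^2/b$ for all $b>0$.*

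*Proof.* Let $W=(\chi-\sqrt{2\tau})_+$. Since $\chi^2\le4\tau+2W^2\le4\tau+b+W^4/b$, it suffices to show that $\mathbb EW^4\le2^{10}\mathbb E\lambda^2$.

As $\mathbb E\chi^2\le\tau$, Markov's inequality gives $\mathbb P(W>0)\le1/2$. By Cauchy–Schwarz, $(\mathbb EW^2)^2\le\frac12\mathbb EW^4$, that is, $\mathbb EW^4\le2\operatorname{Var}(W^2)$.

Choose a random unit vector $\eta$ with $\chi=\langle\eta,\sum_i(\xi_i-\mathbb E\xi_i)\rangle$. Then $\chi-\chi^{(i)}\le\langle\eta,\xi_i-\xi_i'\rangle$, so
$$\big(W^2-(W^{(i)})^2\big)_+\le2W\,|\langle\eta,\xi_i-\xi_i'\rangle|.$$
Moreover $\sum_i\langle\eta,\xi_i-\xi_i'\rangle^2\le2(\lambda+\lambda')$, where $\lambda'$ is the value of $\lambda$ for the copy. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\mathbb EW^4\le2\operatorname{Var}(W^2)\le16\,\mathbb E\big[W^2(\lambda+\lambda')\big]\le32\,(\mathbb EW^4)^{1/2}(\mathbb E\lambda^2)^{1/2}.$$
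Since $W$ is bounded, the lemma follows. $\square$

Apply the lemma, given the design, to $\xi_i=w_ie_i/\sqrt n$. By (3), we have $\chi=\chi_m$, $\tau=\tau_m$ and $\lambda\le\Lambda_m/c_G^2$. Taking expectations and using Proposition 1 proves Proposition 2. $\square$

### 6.4. Proof of Proposition 3

If $B\sim\operatorname{Bin}(r,p)$ with $p>0$, then
$$\mathbb E\,\frac{r+1}{B+1}\le\frac1p,\qquad\mathbb E\,\frac{(r+1)(r+2)}{(B+1)(B+2)}\le\frac1{p^2}.\tag{7}$$
Indeed, absorbing each ratio into the binomial coefficient shows that the two means equal $p^{-j}\,\mathbb P(\operatorname{Bin}(r+j,p)\ge j)$, for $j=1$ and $j=2$.

We work conditionally on all the pairs $(X_i,Y_i)$. Almost surely the $Y_i$ are distinct and no $C_i$ equals any $Y_j$. Relabel so that $Y_1<\dots<Y_n$, and put $Y_0=-\infty$. We may assume that some $Y_i$ lies in $A_2$; let $k_0$ be the largest such index. Set $g_l=\bar G(Y_l)$ and $p_l=g_l/g_{l-1}$ for $l\le k_0$, so that $1=g_0\ge\dots\ge g_{k_0}\ge c_G$.

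Fix $k\le k_0$. Let $\mathbb E_k$ denote expectation given also $\{C_k>Y_k\}$, an event of probability $g_k$ outside which $\hat w_k=w_k=0$. For $1\le l\le k$, define
$$r_l=\#\{i\ge l,\ i\ne k:\ C_i>Y_{l-1}\},\qquad s_l=\#\{i\ge l,\ i\ne k:\ C_i>Y_l\}.$$
Then $r_l\sim\operatorname{Bin}(n-l,g_{l-1})$. Let $\mathcal F_{l-1}$ be generated by the events $\{C_i>Y_j\}$ with $i\ne k$ and $j<l$. It determines $r_l$ and all earlier counts, and given $\mathcal F_{l-1}$ we have $s_l\sim\operatorname{Bin}(r_l,p_l)$.

On $\{C_k>Y_k\}$, exactly $r_l+1$ of the $Z_i$ exceed $Y_{l-1}$, and exactly $s_l+1$ are at least $Y_l$. Those in between are all censored, and their factors in (2) telescope to $(s_l+2)/(r_l+2)$. Hence
$$\rho:=\frac{\hat w_k}{w_k}=\prod_{l\le k}\rho_l,\qquad\rho_l=p_l\,\frac{r_l+2}{s_l+2}.$$

Since $\frac{r_l+2}{s_l+2}\le\frac{r_l+1}{s_l+1}$, the second bound in (7) gives $\mathbb E_k(\rho_l^2\mid\mathcal F_{l-1})\le1$. By successive conditioning, $\mathbb E_k\rho^2\le1$. Also $1-\rho\le\sum_l\log(1/\rho_l)\le\sum_l(1/\rho_l-1)$. Therefore
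$$\mathbb E_k(\rho-1)^2\le2\,\mathbb E_k(1-\rho)\le2\sum_{l\le k}\mathbb E_k\Big(\frac1{\rho_l}-1\Big).$$
Using $\mathbb E_k(s_l\mid\mathcal F_{l-1})=r_lp_l$ and then the first bound in (7), we find
$$\mathbb E_k\Big(\frac1{\rho_l}-1\Big)=\frac{2(1-p_l)}{p_l}\,\mathbb E_k\frac1{r_l+2}\le\frac2{n-l+1}\Big(\frac1{g_l}-\frac1{g_{l-1}}\Big).$$

Finally, $\mathbb E(\hat w_k-w_k)^2=g_k^{-1}\mathbb E_k(\rho-1)^2$. When we sum over $k\le k_0$, each index $l$ occurs at most $n-l+1$ times, which cancels the denominator. Thus
$$\mathbb E\Delta\le\frac4{c_G}\sum_{l\le k_0}\Big(\frac1{g_l}-\frac1{g_{l-1}}\Big)\le\frac4{c_G^2}.\qquad\square$$

## REFERENCES

Akakpo, N. and Lacour, C. (2011). Inhomogeneous and anisotropic conditional density estimation from dependent data. *Electron. J. Stat.* 5, 1618–1653.

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* 117, 467–493.

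Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* 29, 839–875.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 301–413.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 735–763.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 514–560.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brunel, E., Comte, F. and Lacour, C. (2007). Adaptive estimation of the conditional density in presence of censoring. *Sankhyā* 69, 734–763. Preprint hal-00152794.

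Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819–834.

Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 1171–1196.

Comte, F. and Lacour, C. (2021). Non compact estimation of the conditional density from direct or noisy data. Preprint hal-03276251.

Comte, F. and Marie, N. (2024). Nonparametric estimation of the transition density function for diffusion processes. arXiv:2404.00157.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Amsterdam.

Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.

Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* 53, 457–481.

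Lo, S. H., Mack, Y. P. and Wang, J. L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan–Meier estimator. *Probab. Theory Related Fields* 80, 461–473.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2157–2178.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* 126, 505–563.
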